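# Parameterized Douglas–Rachford splitting for nonconvex optimization: an exact condition for variable parameters, and convergence without a Lipschitz gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian and Zhang proved convergence of the parameterized Douglas–Rachford method on nonconvex problems, assuming fixed parameters and a globally Lipschitz gradient. We remove each of these restrictions. First, both parameters may change at every iteration, with no summability or monotonicity requirement. We give an explicit necessary and sufficient condition for convergence under arbitrary switching within a compact parameter set. For the Douglas–Rachford method with a convex $L$-smooth term, the exact step-size threshold under switching is $8/(9L)$, against $1/L$ for a constant step. Second, with a backtracking rule, all cluster points are stationary when the smooth term is merely continuously differentiable and the other term is closed. In both settings, a sequence with a cluster point converges if the data are semi-algebraic.

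**Keywords.** Parameterized Douglas–Rachford splitting; nonconvex optimization; variable step-size; non-Lipschitz gradient; global convergence

**AMS subject classifications.** 90C26, 90C30, 65K05

## 1. Introduction

The Douglas–Rachford (DR) method, in the form given by Lions and Mercier [LM], treats the problem
$$\min_u\ F(u):=f(u)+g(u)\tag{1.1}$$
through the proximal mappings $P_{\gamma f}$ and $P_{\gamma g}$. For convex problems, Aragón Artacho and Campoy [AC] and Wang and Wang [WW] replaced the reflection coefficient $2$ by a parameter $\alpha$. This gives the parameterized Douglas–Rachford (PDR) iteration
$$u^{t}\in P_{\gamma f}(x^{t-1}),\qquad v^{t}\in P_{\gamma g}(\alpha u^{t}-x^{t-1}),\qquad x^{t}=x^{t-1}+v^{t}-u^{t}.\tag{1.2}$$

Building on Li and Pong [LP], Bian and Zhang [BZ] analyzed (1.2) without convexity. They assume that $\nabla f$ is $L$-Lipschitz, $f+\frac l2\|\cdot\|^2$ is convex, $g$ is closed, and
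$$\tfrac32<\alpha\le2,\qquad (4-\alpha)(1+\gamma L)^2+(9-2\alpha)\gamma l<1+\alpha.\tag{1.3}$$
Their main theorem says that a merit function is nonincreasing and that, if a cluster point exists, then $v^t-u^t\to0$ and all cluster points are stationary for $F+\frac{2-\alpha}{2\gamma}\|\cdot\|^2$. For semi-algebraic data the whole sequence then converges.

Much is known about constant parameters. For $\alpha=2$, Themelis and Patrinos [TP] obtained the tight bound $\gamma<\min\{1/L,1/(2l)\}$. The iteration (1.2) is also a Davis–Yin iteration with a quadratic third term, so the bounds of [ALT, DPT] apply to it.

In practice the step-size is changed during the run, as in the experiments of [BZ], and much less is known about this. The convex theory [HYW, LT, ABDT] requires summable changes. In the nonconvex case, the adaptive method of [TP] changes the step finitely often, and Yuan [Y] uses a slowly increasing penalty in a modified alternating direction method of multipliers (ADMM). Atenas and Solodov [AS] recently dispensed with smoothness by letting the steps vanish. They need every term to be locally Lipschitz and Clarke regular, which excludes sparsity and rank constraints.

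In this paper we extend the theorem of [BZ] in two directions.

1. **Variable parameters.** We prove convergence under an inequality between consecutive parameters (Theorem 3.4). For arbitrary switching within a compact set, the resulting condition is necessary and sufficient, boundary cases included (Theorem 3.7). For fixed $\alpha>1$, the steps may vary freely up to $\bar\gamma$ exactly when
$$\bar\gamma<\min\Big\{\frac{4\alpha(\alpha-1)}{(\alpha+1)^2L},\ \frac1{2l}\Big\}.\tag{1.4}$$
We also determine the intervals in which the penalty of nonconvex ADMM for (1.1) may vary freely.
2. **No Lipschitz gradient.** With backtracking, the conclusions hold for $f\in C^1$ and closed $g$, provided the subproblems are solvable (Theorems 3.10 and 3.13). For Hölder gradients we also bound the number of iterations (Theorem 3.11).

To our knowledge, both extensions are new even for $\alpha=2$. The second is modeled on work on the proximal gradient method by Kanzow and Mehlitz [KM] and Jia, Kanzow and Mehlitz [JKM]. Stationarity in [KM] requires a locally Lipschitz $\nabla f$ or continuity of $g$ on its domain, and whole-sequence convergence in [JKM] requires the former. Our backtracking results need neither.

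Section 2 collects preliminaries. Section 3 contains the algorithms and their analysis. Section 4 returns to the applications of [BZ], and Section 5 concludes.

## 2. Notation and preliminaries

We work in $\mathbb R^n$ and call a function *closed* if it is proper and lower semicontinuous. We write
$$P_{\gamma h}(x)=\arg\min_y\Big\{h(y)+\frac1{2\gamma}\|y-x\|^2\Big\}.$$
The limiting subdifferential [RW] is denoted by $\partial$, and $v$ is *stationary* if $0\in\partial F(v)$. For $f\in C^1$ we have $\partial F=\nabla f+\partial g$. Moreover,
$$v_j\to v,\quad F(v_j)\to F(v),\quad \operatorname{dist}(0,\partial F(v_j))\to0\quad\Longrightarrow\quad 0\in\partial F(v).\tag{2.1}$$
We also put
$$D_f(v,u)=f(v)-f(u)-\langle\nabla f(u),v-u\rangle,\qquad Q_\delta(v,u)=f(v)-D_f(v,u)+\frac{\|v-u\|^2}{2\delta}.$$

**Definition 2.1** (KL property). The function $F$ has the Kurdyka–Łojasiewicz property at $v^*$ if there are $\eta>0$ and a continuous concave $\varphi:[0,\eta)\to\mathbb R_+$, with $\varphi(0)=0$, $\varphi\in C^1(0,\eta)$ and $\varphi'>0$, such that
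$$\varphi'(F(v)-F(v^*))\operatorname{dist}(0,\partial F(v))\ge1$$
for all $v$ near $v^*$ with $0<F(v)-F(v^*)<\eta$.

Closed semi-algebraic functions have this property on $\operatorname{dom}\partial F$; see [ABS].

**Lemma 2.2** ([N1, Theorem 2.1.5]). *If $h\in C^1$, $M>0$, and both $h$ and $\frac M2\|\cdot\|^2-h$ are convex, then*
$$\|\nabla h(y)-\nabla h(x)\|^2\le M\min\big\{2D_h(y,x),\ \langle\nabla h(y)-\nabla h(x),y-x\rangle\big\}.$$

**Lemma 2.3.** *Let $h$ be closed with $P_{\lambda h}(0)\neq\emptyset$ for some $\lambda>0$. If $z_j\to z\in\operatorname{dom}h$, $\lambda_j\to0^+$ and $y_j\in P_{\lambda_jh}(z_j)$, then $y_j\to z$.*

*Proof.* We have $h\ge-C(1+\|\cdot\|^2)$ for some $C$. Comparing $y_j$ with $z$ gives
$$\|y_j-z_j\|^2\le\|z-z_j\|^2+2\lambda_j\big(h(z)+C+C\|y_j\|^2\big).$$
Hence $\{y_j\}$ is bounded, and then $y_j-z_j\to0$. ∎

**Lemma 2.4.** *Let $z^*$ be a cluster point of $\{z^t\}$ and let $\epsilon>0$. If the sum of $\|z^{t+1}-z^t\|$ over the indices with $\|z^t-z^*\|<\epsilon$ is finite, then $z^t\to z^*$.*

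*Proof.* Choose $T$ such that $\|z^T-z^*\|$ and the tail of this sum from $T$ are both below $\epsilon/2$. By induction, $\|z^t-z^*\|<\epsilon$ for all $t\ge T$. So the sequence has finite length. ∎

## 3. The PDR algorithm with variable parameters and its convergence

A *schedule* is a sequence of pairs $(\alpha_t,\gamma_t)\in(1,\infty)\times(0,\infty)$, $t\ge1$.

> **Algorithm 1** (PDR with variable parameters)
>
> **Step 0.** Choose a schedule and a point $x^0$.
>
> **Step 1.** For $t=1,2,\dots$, compute
> $$\begin{cases}u^t\in P_{\gamma_tf}(x^{t-1}),\\[2pt] v^t\in\arg\min_v\Big\{g(v)-\frac{2-\alpha_t}{2\gamma_t}\|v\|^2+\frac1{2\gamma_t}\|v-\alpha_tu^t+x^{t-1}\|^2\Big\},\\[2pt] x^t=v^t+\frac{\gamma_{t+1}}{\gamma_t}(x^{t-1}-u^t).\end{cases}\tag{3.1}$$

The quadratic correction in the second line is the one proposed in [BZ] to make the method solve (1.1) itself. The factor $\gamma_{t+1}/\gamma_t$ accounts for the dependence of the fixed points $x=u+\gamma\nabla f(u)$ on $\gamma$. The iteration (1.2) is exactly Algorithm 1 with a constant schedule, applied to $f$ and $g+\frac{2-\alpha}{2\gamma}\|\cdot\|^2$.

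Set
$$\delta_t=\frac{\gamma_t}{\alpha_t-1},\qquad r_t=\|v^t-u^t\|.$$
For $f\in C^1$, optimality of $u^t$ gives $x^{t-1}=u^t+\gamma_t\nabla f(u^t)$. Hence $x^t=v^t+\gamma_{t+1}\nabla f(u^t)$, and
$$v^t-u^{t+1}=\gamma_{t+1}\big(\nabla f(u^{t+1})-\nabla f(u^t)\big).\tag{3.2}$$
Expanding the square in the second line of (3.1) gives
$$v^t\in\arg\min_v\{g(v)+Q_{\delta_t}(v,u^t)\}=P_{\delta_tg}\big(u^t-\delta_t\nabla f(u^t)\big).\tag{3.3}$$
Thus PDR is a DR method with two step-sizes, a form studied for constant parameters in [DP]. The optimality condition of (3.3) yields
$$\operatorname{dist}(0,\partial F(v^t))\le r_t/\delta_t+\|\nabla f(v^t)-\nabla f(u^t)\|.\tag{3.4}$$

### 3.1. Prescribed parameters

**Assumption 3.1.**

- (a1) $\nabla f$ is $L$-Lipschitz and $f+\frac l2\|\cdot\|^2$ is convex, where $L>0$ and $0\le l\le L$.
- (a2) $g$ is closed, and the subproblems in (3.1) have solutions.

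**Remark 3.2.** Put
$$k_c(\gamma)=\frac{\gamma c}{1+\gamma c}.$$
For $f=\frac c2\|\cdot\|^2$ we have $Q_\delta(v,u)=f(v)+\frac12(\frac1\delta-c)\|v-u\|^2$. If $1+\gamma_tc>0$ for all $t$, the algorithm becomes
$$v^t\in\arg\min_v\Big\{F(v)+\tfrac12\big(\tfrac1{\delta_t}-c\big)\|v-u^t\|^2\Big\},\qquad u^{t+1}=v^t+k_c(\gamma_{t+1})(u^t-v^t).\tag{3.5}$$

Our merit function is the optimal value in (3.3),
$$E_t=g(v^t)+Q_{\delta_t}(v^t,u^t).$$
It is a two-step-size version of the DR envelope used in [TP], and the use of Lemma 2.2 to estimate it also follows that paper. The next lemma shows that, for any change of parameters, the worst case of this estimate is one of two quadratics.

**Lemma 3.3.** *Suppose Assumption 3.1 holds and $\gamma_{t+1}l<1$. Then $\|u^{t+1}-u^t\|\le r_t/(1-\gamma_{t+1}l)$ and*
$$E_t-E_{t+1}\ge\frac{r_t^2}2\min_{c\in\{-l,L\}}\Big\{\Big(\frac1{\delta_t}-c\Big)-\Big(\frac1{\delta_{t+1}}-c\Big)k_c(\gamma_{t+1})^2\Big\}.\tag{3.6}$$

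*Proof.* Write $\gamma=\gamma_{t+1}$, $\delta=\delta_t$, $\delta'=\delta_{t+1}$ and $k_c=k_c(\gamma)$. Let
$$e=v^t-u^t,\qquad y=v^t-u^{t+1},\qquad d=u^{t+1}-u^t=e-y.$$
By (3.2), $\nabla f(u^{t+1})-\nabla f(u^t)=y/\gamma$. Therefore $\langle e,d\rangle\ge(1-\gamma l)\|d\|^2$, which proves the first claim.

By (3.3), $E_{t+1}\le g(v^t)+Q_{\delta'}(v^t,u^{t+1})$. So $2(E_t-E_{t+1})$ is at least
$$G:=2Q_\delta(v^t,u^t)-2Q_{\delta'}(v^t,u^{t+1})=\frac{\|e\|^2}\delta-\Big(\frac1{\delta'}+\frac2\gamma\Big)\|y\|^2-2D_f(u^{t+1},u^t).$$
Apply Lemma 2.2 to $h=\frac L2\|\cdot\|^2-f$ with $M=L+l$. For $w=Ld-y/\gamma$ it gives
$$2D_f(u^{t+1},u^t)\le L\|d\|^2-\frac{\|w\|^2}{L+l},\qquad\langle w,(L+l)d-w\rangle\ge0.\tag{3.7}$$
Let $z=k_Le-y$ and $m=k_L-k_{-l}>0$. Then
$$w=\big(L+\tfrac1\gamma\big)z,\qquad (L+l)d-w=\big(\tfrac1\gamma-l\big)(me-z).$$
The second inequality in (3.7) thus reads $\|z\|^2\le m\langle z,e\rangle$. In particular, $0\le\langle z,e\rangle\le m\|e\|^2$. The first inequality gives $G\ge q(z)$, where
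$$\begin{aligned}q(z)&=\frac{\|e\|^2}\delta-\Big(\frac1{\delta'}+\frac2\gamma\Big)\|k_Le-z\|^2-L\|(1-k_L)e+z\|^2+\frac{(L+1/\gamma)^2}{L+l}\|z\|^2\\&=:A\|e\|^2+B\langle z,e\rangle+C\|z\|^2.\end{aligned}$$
Since $L(1-k_L)=k_L/\gamma$, we have $B=2k_L(\frac1{\delta'}+\frac1\gamma)>0$. If $C\ge0$, then $q(z)\ge q(0)$. If $C<0$, then
$$q(z)\ge A\|e\|^2+(B+Cm)\langle z,e\rangle\ge\min\{q(0),q(me)\}.$$

It remains to evaluate $q$ at $0$ and $me$. These are the values of $z$ for $f=\frac c2\|\cdot\|^2$ with $c=L$ and $c=-l$, respectively. For these two functions the first inequality in (3.7) is an equality, so $q(z)=G$. By Remark 3.2, this value is $[(\frac1\delta-c)-(\frac1{\delta'}-c)k_c^2]\,\|e\|^2$. ∎

**Theorem 3.4** (Global subsequential convergence). *Suppose Assumption 3.1 holds. Suppose there is $\theta\in(0,1)$ such that, for all $t\ge1$ and $c\in\{-l,L\}$,*
$$\delta_tL\le\theta,\qquad\gamma_tl\le\theta,\qquad\Big(\frac1{\delta_{t+1}}-c\Big)k_c(\gamma_{t+1})^2\le\theta\Big(\frac1{\delta_t}-c\Big).\tag{3.8}$$
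*Then Algorithm 1 has the following properties.*

*(i) $E_t-E_{t+1}\ge\frac{(1-\theta)^2}{2\delta_t}r_t^2$, and*
$$\min_{t\le N}\operatorname{dist}(0,\partial F(v^t))^2\le\frac{8(E_1-\inf F)}{(1-\theta)^2\sum_{t\le N}\delta_t}.$$

*(ii) If $\{v^t\}$ has a cluster point, then $\sum_tr_t^2/\delta_t<\infty$ and $r_t\to0$.*

*(iii) Suppose either that $\inf_t\delta_t>0$, or that $\sum_t\delta_t=\infty$ and $g$ is continuous relative to its domain. Then every cluster point $v^*$ of $\{v^t\}$ is stationary, and $E_t\to F(v^*)$.*

**Remark 3.5.** This contains the main theorem of [BZ]. For a constant schedule, (3.8) holds for some $\theta$ exactly when
$$\gamma L<\alpha-1,\qquad2\gamma l<1.\tag{3.9}$$
Condition (1.3) implies (3.9), even for negative $l$. Indeed, it gives $\gamma l<\frac{2\alpha-3}{9-2\alpha}\le\frac15$. Since $l\ge-L$, it also gives $(4-\alpha)s^2-s+3-2\alpha<0$ for $s=\gamma L$. This convex quadratic is negative at $0$ and equals $(2-\alpha)^3\ge0$ at $\alpha-1$, so $s<\alpha-1$. We may then replace $l$ by its projection onto $[0,L]$. Along (1.2), the merit function of [BZ] equals $E_t$, as one sees by substituting $x^t=v^t+\gamma\nabla f(u^t)$.

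*Proof of Theorem 3.4.* By Lemma 3.3 and (3.8),
$$E_t-E_{t+1}\ge\frac{1-\theta}2\Big(\frac1{\delta_t}-L\Big)r_t^2\ge\frac{(1-\theta)^2}{2\delta_t}r_t^2.$$
Using $|D_f(v^t,u^t)|\le\frac L2r_t^2$, (3.4) and Lemma 3.3, we also have
$$0\le E_t-F(v^t)\le\frac{r_t^2}{\delta_t},\qquad\operatorname{dist}(0,\partial F(v^t))\le\frac{2r_t}{\delta_t},\qquad\|u^{t+1}-u^t\|\le\frac{r_t}{1-\theta}.\tag{3.10}$$
Summing the descent inequality proves (i).

Let $v^*$ be a cluster point. By lower semicontinuity, $E_t$ decreases to some $E_\infty\ge F(v^*)>-\infty$. So $\sum r_t^2/\delta_t<\infty$, and $r_t\to0$ because $\delta_t\le1/L$. This proves (ii). It also shows that $v^*\in\operatorname{dom}g$ and $F(v^t)\to E_\infty$.

For (iii), we first show $E_\infty=F(v^*)$. This is immediate if $g$ is continuous on its domain. If $\inf\delta_t>0$, it follows by passing to the limit in $E_t\le g(v^*)+Q_{\delta_t}(v^*,u^t)$ along a subsequence with $v^t\to v^*$.

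We finish with a standard argument for diminishing steps (cf. [BT]). Suppose $0\notin\partial F(v^*)$. By (2.1) and (3.10), there is $\epsilon>0$ such that $r_t/\delta_t\ge\epsilon$ for all large $t$ with $\|u^t-v^*\|<\epsilon$. For these $t$,
$$r_t\le\epsilon^{-1}r_t^2/\delta_t,\qquad\delta_t\le\epsilon^{-2}r_t^2/\delta_t.$$
The first inequality, (ii), (3.10) and Lemma 2.4 give $u^t\to v^*$. The second then holds for all large $t$, so $\sum\delta_t<\infty$. This is a contradiction. ∎

### 3.2. The condition is exact

Fix $L$ and $l$. Call a family of schedules *safe* if the following holds in every dimension, for all $f,g$ satisfying Assumption 3.1 and every schedule in the family: whenever $\{(u^t,v^t)\}$ has a cluster point, $r_t\to0$ and all cluster points of $\{v^t\}$ are stationary.

We show that a single bad transition, however rarely it recurs, can destroy convergence. In the construction, the iterates slide down a nearly flat ramp and fall into a well when a long step is taken. The lag of $u^{t+1}$ behind $v^t$ then places them at the top of a ramp again.

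**Proposition 3.6.** *Let $c\in\{-l,L\}$, $f=\frac c2\|\cdot\|^2$ and $\bar k<1$. Let $\delta,\delta',\gamma'>0$, and suppose that*
$$a:=\tfrac1\delta-c,\qquad a':=\tfrac1{\delta'}-c,\qquad k:=k_c(\gamma')$$
*satisfy $0<a\le a'k^2$ and $|k|\le\bar k$. Consider schedules with $\gamma_tl<1$ and $|k_c(\gamma_t)|\le\bar k$ for all $t$, in which $\delta_t=\delta'$ except at times $t_1<t_2<\cdots$, where $\delta_{t_j}=\delta$ and $\gamma_{t_j+1}=\gamma'$. Put $t_0=0$.*

*There are a closed $g$ with compact domain in dimension at most two, and numbers $T_j$, such that every such schedule with $t_j-t_{j-1}\ge T_j$ generates, from a suitable $x^0$, a bounded sequence $\{(u^t,v^t)\}$ with $r_{t_j}\ge\frac12$ for all $j$.*

*If $a<a'k^2$, one can take $n=1$, $g$ semi-algebraic and $T_j$ constant, and $\{v^t\}$ has a nonstationary cluster point.*

*Proof.* We construct $F$ and put $g=F-f$. The iteration is then (3.5). Note that $k\ne0$ and $a'>a$.

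**Step 1. The mechanism.** We will choose points $p_j$ with $\|p_j\|\ge1$, segments $S_j=[kp_{j-1},p_j]$, and numbers $h_j,\eta_j>0$. The function $F$ will satisfy
$$F(0)=0,\qquad F(v)=h_j+a'\eta_j\|v-p_j\|\quad(v\in S_j),$$
together with two properties:

- (a) If $\operatorname{dist}(u,S_j)\le2\eta_j$, all minimizers of $F+\frac{a'}2\|\cdot-u\|^2$ lie in $S_j$.
- (b) If $u$ is close enough to $p_j$, the only minimizer of $F+\frac a2\|\cdot-u\|^2$ is $0$.

Choose $x^0$ so that $u^1=kp_0$. Suppose inductively that $u^{t_{j-1}+1}$ is within $\eta_j$ of $kp_{j-1}$. Let $e$ be the unit vector along $S_j$ pointing toward $p_j$, and write $u^t=p_j+\tau_te+w_t$ with $w_t\perp e$. Put $\kappa_t=k_c(\gamma_{t+1})$. For $t_{j-1}<t<t_j$, induction using (a) gives
$$v^t=p_j+\min\{\tau_t+\eta_j,0\}\,e,\qquad w_{t+1}=\kappa_tw_t,$$
$$\tau_{t+1}=\begin{cases}\tau_t+(1-\kappa_t)\eta_j,&\tau_t<-\eta_j,\\ \kappa_t\tau_t,&|\tau_t|\le\eta_j.\end{cases}$$
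Indeed, these recursions preserve $\|w_t\|\le\eta_j$ and $-|S_j|-\eta_j\le\tau_t\le\eta_j$, where $|S_j|$ is the length of $S_j$. So (a) continues to apply.

Since $|\kappa_t|\le\bar k<1$, the point $u^t$ approaches $p_j$ uniformly over the schedules considered. Take $T_j$ so large that (b) applies at $u^{t_j}$ and $\|u^{t_j}-p_j\|\le\min\{\eta_{j+1},\frac12\}$. Then $v^{t_j}=0$ and $r_{t_j}\ge\frac12$. Moreover, $u^{t_j+1}=ku^{t_j}$ is within $\eta_{j+1}$ of $kp_j$, which closes the induction.

**Step 2. The case $a<a'k^2$.** Take $n=1$, $p_j=(\operatorname{sign}k)^j$ and $h\in(\frac a2,\frac{a'k^2}2)$. Define $F(0)=0$,
$$F(v)=h+a'\eta(1-|v|)\qquad(|k|\le|v|\le1),$$
and $F=+\infty$ elsewhere. Property (b) holds because $\frac a2<h$.

In (a), the minimum over $S_j$ is at most $h+O(\eta)$, and the value at $0$ is at least $\frac{a'}2(|k|-2\eta)^2$. The segment $-S_j$ is worse than $S_j$ by symmetry. So (a) holds for small $\eta$, and $T_j$ can be chosen independent of $j$.

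In each passage, $v^t$ crosses $S_j$ in steps of length at most $2\eta$. For small $\eta$ it therefore visits the closed middle third of $S_j$, where $|F'|=a'\eta\neq0$. This gives a nonstationary cluster point.

**Step 3. The case $a=a'k^2$.** Take $n=2$. Fix $\bar R>1$ and $\phi_0\in(0,\frac\pi4)$ with $|k|\bar R<\cos\phi_0$. Put $\phi_j=2^{-j}\phi_0$ and
$$p_j=(\operatorname{sign}k)^jR_j(\cos\phi_j,\sin\phi_j),\qquad R_j\in[1,\bar R].$$
Then $\langle kp_{j-1},p_j-kp_{j-1}\rangle\ge0$, so $\|u\|\ge|k|R_{j-1}$ on $S_j$.

Up to sign, $S_j$ lies in the sector of angles $[\phi_j,\phi_{j-1}]$. It meets the ray $\phi_{j-1}$ only at a radius at most $|k|\bar R<1$, and the ray $\phi_j$ only at a radius at least $1$. By compactness, there are $d_j>0$, independent of the radii, with $\operatorname{dist}(S_j,S_i)\ge d_j$ for all $i\ne j$.

Choose $R_j$ strictly decreasing to $1$ with $R_{j-1}^2<1+d_j^2$, and choose $h_j\in(\frac a2R_j^2,\frac a2R_{j-1}^2)$. Define $F$ at $0$ and on each $S_j$ as in Step 1. Set $F=\frac a2$ on the rest of the closure of $\bigcup_jS_j$, and $F=+\infty$ elsewhere. Then $F$ is closed, and $F\ge\frac a2$ away from $0$.

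For $u\in S_j$ we have $\frac{a'}2\|u\|^2\ge\frac a2R_{j-1}^2>h_j$. For $u\in S_j$ and $v\notin S_j\cup\{0\}$ we have
$$F(v)+\tfrac{a'}2\|v-u\|^2\ \ge\ F(v)+\tfrac a2\|v-u\|^2\ \ge\ \tfrac a2(1+d_j^2)\ >\ h_j.$$
These margins do not depend on the $\eta_i$, so (a) holds for small $\eta_j$. Since $\frac a2\|p_j\|^2<h_j\le F$ on $S_j$, the last display also gives (b). ∎

**Theorem 3.7** (Exact condition for arbitrary switching). *Let $\mathcal P\subset(1,\infty)\times(0,\infty)$ be compact. The family of all schedules with values in $\mathcal P$ is safe if and only if every pair in $\mathcal P$ satisfies (3.9) and*
$$\Big(\frac{\alpha'-1}{\gamma'}-c\Big)\Big(\frac{\gamma'c}{1+\gamma'c}\Big)^2<\frac{\alpha-1}\gamma-c\tag{3.11}$$
*for all $(\alpha,\gamma),(\alpha',\gamma')\in\mathcal P$ and $c\in\{-l,L\}$.*

*Proof.* If these conditions hold, compactness gives (3.8) with a single $\theta<1$, and $\inf\delta_t>0$. Theorem 3.4 applies.

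Suppose some pair violates (3.9), and use it as a constant schedule. The next two examples are in the spirit of the tightness examples of [TP].

- If $\gamma L\ge\alpha-1$, take $f(u)=\frac L2u^2$ and let $g$ be the indicator of $\{-1,1\}$. In (3.5) we may choose $v^t$ with $v^tu^t\le0$. The sequence is bounded and $r_t\ge1$.
- If $2\gamma l\ge1$, take $f(u)=-\frac1{4\gamma}u^2$, let $g$ be the indicator of $\{0\}$, and take $x^0\ne0$. Then $v^t=0$ and $u^{t+1}=-u^t\neq0$.

Finally, suppose (3.9) holds on $\mathcal P$ but (3.11) fails. Then $|k_c(\gamma)|<1$ and $|k_c(\gamma')|<1$. Apply Proposition 3.6 to the schedule equal to $(\alpha,\gamma)$ at the times $t_j$ and to $(\alpha',\gamma')$ otherwise. ∎

The results also cover ADMM for (1.1) with penalties $\mu_t$:
$$v^t\in P_{g/\mu_t}(u^t-\lambda^t/\mu_t),\qquad u^{t+1}\in P_{f/\mu_t}(v^t+\lambda^t/\mu_t),\qquad\lambda^{t+1}=\lambda^t+\mu_t(v^t-u^{t+1}).$$
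After one step, $\lambda^t=\nabla f(u^t)$. So this is Algorithm 1 with $\delta_t=\gamma_{t+1}=1/\mu_t$, that is, with $\alpha_t=1+\mu_t/\mu_{t-1}$.

**Corollary 3.8.**

*(i) Fix $\alpha_t\equiv\alpha>1$. The family of step-size sequences in $(0,\bar\gamma]$ that are bounded away from zero is safe if and only if (1.4) holds. In that case (3.8) holds for every sequence in $(0,\bar\gamma]$.*

*(ii) ADMM with arbitrary penalties in $[\underline\mu,\bar\mu]\subset(0,\infty)$ is safe if and only if $\underline\mu>\max\{L,2l\}$ and*
$$c^2(\bar\mu-c)<(\underline\mu-c)(\underline\mu+c)^2\qquad\text{for }c\in\{-l,L\}.\tag{3.12}$$

*Proof.* (i) For $c=L$, put $s=\gamma L$ and $s'=\gamma'L$. Then (3.11) reads
$$\frac{s'(\alpha-1-s')}{(1+s')^2}<\frac{\alpha-1}s-1.$$
The left side attains its maximum $\frac{(\alpha-1)^2}{4\alpha}$ at $s'=\frac{\alpha-1}{\alpha+1}$. The right side exceeds this maximum exactly when $s<\frac{4\alpha(\alpha-1)}{(\alpha+1)^2}$. This threshold lies between $\frac{\alpha-1}{\alpha+1}$ and $\alpha-1$.

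For $c=-l<0$ and step-sizes below $1/l$, the left side of (3.11) increases with $\gamma'$ and the right side decreases with $\gamma$. The worst case is $\gamma=\gamma'=\bar\gamma$, which gives $2\bar\gamma l<1$. For $l=0$ this inequality is automatic.

Thus (1.4) gives (3.8) with a uniform $\theta$. If (1.4) fails, Theorem 3.7 gives an unsafe set of at most two step-sizes in $(0,\bar\gamma]$.

(ii) The last condition in (3.8) becomes
$$c^2(\mu_{t+1}-c)\le\theta(\mu_t-c)(\mu_t+c)^2.$$
Its right side increases with $\mu_t>L$, which proves sufficiency. Constant schedules show that $\underline\mu>\max\{L,2l\}$ is necessary. If this holds but (3.12) fails, apply Proposition 3.6 with $\mu_{t_j}=\underline\mu$ and $\mu_t=\bar\mu$ otherwise. ∎

In particular, no lower bound on the ADMM penalty is sufficient by itself. The largest admissible $\bar\mu$ grows like $\underline\mu^3/L^2$. For convex $f$ and $\underline\mu=2L$, the exact condition is $\bar\mu<10L$.

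### 3.3. Removing the Lipschitz assumption

In this subsection we replace Assumption 3.1 by the following, for given $\alpha>1$ and $0<\gamma_{\min}\le\gamma_{\max}$.

**(H)** *$f\in C^1(\mathbb R^n)$, $g$ is closed, and $P_{\gamma f}$ and $P_{\gamma g/(\alpha-1)}$ have nonempty values for $0<\gamma\le\gamma_{\max}$.*

The last requirement holds, for example, when $f$ and $g$ are bounded below.

> **Algorithm 2** (PDR with backtracking)
>
> **Step 0.** Choose $u^0=v^0\in\operatorname{dom}g$ and $\Delta_0>0$. Set $t=1$.
>
> **Step 1.** Choose any $\gamma_t\in[\gamma_{\min},\gamma_{\max}]$.
>
> **Step 2.** Put $x^{t-1}=v^{t-1}+\gamma_t\nabla f(u^{t-1})$ and compute $u^t,v^t$ by (3.1) with $\alpha_t=\alpha$. Set
> $$\rho_t=\|u^t-v^{t-1}\|+r_t,\qquad s_t=\frac{\rho_t}{\delta_t}+\|\nabla f(v^t)-\nabla f(u^t)\|,\qquad\Delta_t=\rho_ts_t.$$
>
> **Step 3.** Accept this trial if
> $$F(v^t)+\tfrac14\Delta_t\le F(v^{t-1})+\tfrac18\Delta_{t-1}.\tag{3.13}$$
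> Otherwise halve $\gamma_t$ and return to Step 2.
>
> **Step 4.** Stop if $\Delta_t=0$. Otherwise increase $t$ and go to Step 1.

The accepted points form a run of Algorithm 1. By (3.4), every trial, accepted or not, satisfies $\operatorname{dist}(0,\partial F(v^t))\le s_t$. In particular, the algorithm stops only at a stationary point. We mark the quantities of a trial with hats.

**Lemma 3.9.** *Assume (H). For a trial at iteration $t$, let*
$$\omega=\max_{\|z-\hat u\|\le\hat\rho}\|\nabla f(z)-\nabla f(\hat u)\|,\qquad\zeta=\|\nabla f(v^{t-1})-\nabla f(u^{t-1})\|,\qquad K=8(\alpha+1).$$
*If the trial is rejected, then*
$$\Delta_{t-1}+2\hat\rho\hat s<K\hat\rho\,(\omega+\zeta).\tag{3.14}$$
*Each iteration uses finitely many trials.*

*Proof.* By (3.3), for every $z$,
$$F(\hat v)-F(z)\le\frac{\|z-\hat u\|^2-\hat r^2}{2\hat\delta}+D_f(\hat v,\hat u)-D_f(z,\hat u).\tag{3.15}$$
Take $z=v^{t-1}$ and put $b=\|v^{t-1}-\hat u\|$. The last two terms total at most $\omega\hat\rho$. Also $b^2-\hat r^2=\hat\rho(2b-\hat\rho)$, and (3.2) gives $b/\hat\delta\le(\alpha-1)(\omega+\zeta)$. Since $\hat\rho/\hat\delta\ge\hat s-\omega$, we obtain
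$$F(\hat v)-F(v^{t-1})\le\hat\rho\Big[\big(\alpha+\tfrac12\big)\omega+(\alpha-1)\zeta-\tfrac12\hat s\Big].$$
Combined with the failure of (3.13), this gives (3.14).

Now fix $t$ and let $\hat\gamma\to0$. Lemma 2.3, applied to $f$ and then to $g$, gives $\hat u,\hat v\to v^{t-1}$. The right side of (3.14) tends to zero, while $\Delta_{t-1}>0$. So some trial is accepted. ∎

**Theorem 3.10** (Global subsequential convergence for $f\in C^1$). *Assume (H), and suppose Algorithm 2 does not stop. Then $W_t=F(v^t)+\frac14\Delta_t$ is nonincreasing. If $v^*$ is any cluster point of $\{v^t\}$, then $\rho_t\to0$, $W_t\to F(v^*)$ and $0\in\partial F(v^*)$.*

*Proof.* The test (3.13) says $W_t\le W_{t-1}-\frac18\Delta_{t-1}$. By lower semicontinuity, $W_t\downarrow W_\infty\ge F(v^*)>-\infty$. Thus $v^*\in\operatorname{dom}g$, $\Delta_t\to0$, $F(v^t)\to W_\infty$, and $\rho_t^2\le\delta_t\Delta_t\to0$.

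Let $v^{t_j-1}\to v^*$. After passing to a subsequence, we select one trial at each iteration $t_j$ so that
$$\hat u_j,\hat v_j\to v^*,\qquad\hat s_j\to0,\qquad\frac{\|\hat u_j-v^*\|^2}{\hat\delta_j}\to0,\qquad\liminf_jF(\hat v_j)\ge W_\infty.\tag{3.16}$$
If the accepted steps $\gamma_{t_j}$ are bounded away from zero along a subsequence, the accepted trials have these properties, because $\rho_t\to0$.

Otherwise $m_j:=\max\{\gamma_{t_j},\|v^{t_j-1}-v^*\|\}\to0$. For large $j$, let $\hat\gamma_j$ be the smallest trial step at iteration $t_j$ that exceeds $m_j$. This trial was rejected, and $\hat\gamma_j\le2m_j\to0$. Lemma 2.3 gives $\hat u_j,\hat v_j\to v^*$, so $\hat\rho_j\to0$.

Since also $u^{t_j-1}\to v^*$, continuity of $\nabla f$ gives $\omega,\zeta\to0$ in (3.14). Hence $\hat s_j\to0$ and $\hat\Delta_j\to0$. Next,
$$\frac{\|\hat u_j-v^*\|^2}{\hat\delta_j}\le\frac{2\hat\rho_j^2+2\hat\gamma_j^2}{\hat\delta_j}\le2\hat\Delta_j+2(\alpha-1)\hat\gamma_j\to0.$$
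Rejection also gives $F(\hat v_j)>F(v^{t_j-1})-\frac14\hat\Delta_j$. This proves (3.16).

Now (3.15) with $z=v^*$ gives $\limsup_jF(\hat v_j)\le F(v^*)\le W_\infty$. Therefore $F(\hat v_j)\to F(v^*)=W_\infty$, and (2.1) yields $0\in\partial F(v^*)$. ∎

Like the universal gradient methods of [N2], Algorithm 2 adapts to an unknown Hölder exponent.

**Theorem 3.11** (Iteration bound). *Assume (H), $\inf F>-\infty$, and $\|\nabla f(x)-\nabla f(y)\|\le H\|x-y\|^\nu$ for all $x,y$, where $H>0$ and $\nu\in(0,1]$. Let $\epsilon>0$. If no trial in the first $N$ iterations has $\hat s\le\epsilon$, then*
$$N\le4\big(8(F(v^0)-\inf F)+\Delta_0\big)\max\Big\{\frac{\alpha-1}{\gamma_{\min}\epsilon^2},\ \frac{(K^2H)^{1/\nu}}{\epsilon^{1+1/\nu}}\Big\}.$$

*Proof.* Consider a rejected trial at an iteration $t\le N$. We have $\omega\le H\hat\rho^\nu$. If $r_{t-1}\ge K\hat\rho$, then $K\hat\rho\zeta\le r_{t-1}\zeta\le\Delta_{t-1}$. Otherwise $\zeta\le KH\hat\rho^\nu$. In both cases (3.14) gives
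$$\hat s<K^2H\hat\rho^\nu\le K^2H(\hat\delta\hat s)^\nu.$$
As $\hat s>\epsilon$, it follows that $\hat\delta\epsilon>\tau:=(\epsilon/(K^2H))^{1/\nu}$.

Put $\delta_{\min}=\gamma_{\min}/(\alpha-1)$. An accepted step is either a first trial or half of a rejected one, so $\delta_t\epsilon\ge\min\{\delta_{\min}\epsilon,\tau/2\}$. Since $s_t>\epsilon$, either $\rho_t>\delta_t\epsilon/2$ or $H\rho_t^\nu>\epsilon/2$. Hence
$$\Delta_t\ge\epsilon\rho_t\ge\tfrac\epsilon4\min\{\delta_{\min}\epsilon,\tau\}.$$
Summing (3.13) gives $\sum_{t=1}^N\Delta_t\le8(F(v^0)-\inf F)+\Delta_0$, and the bound follows. ∎

### 3.4. Boundedness and convergence of the whole sequence

**Theorem 3.12** (Boundedness). *In the setting of Theorem 3.4 or Theorem 3.10, if $F$ is coercive, then $\{(u^t,v^t)\}$ is bounded.*

*Proof.* We have $F(v^t)\le E_1$ or $F(v^t)\le W_0$, respectively. So $\{v^t\}$ is bounded and has a cluster point. Then $r_t\to0$. ∎

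**Theorem 3.13** (Global convergence of the whole sequence). *In the setting of Theorem 3.4(iii) or Theorem 3.10, suppose $F$ has the KL property at a cluster point $v^*$ of $\{v^t\}$. This holds if $f$ and $g$ are semi-algebraic. Then $u^t$ and $v^t$ converge to the stationary point $v^*$, and $\sum_t\|v^{t+1}-v^t\|<\infty$.*

*Proof.* We adapt the KL argument of [ABS] to steps that may tend to zero. For Algorithm 1, set $W_t=E_t$, $\rho_t=r_t$ and $s_t=2r_t/\delta_t$. In both settings, $r_t\le\rho_t\to0$, $e_t:=W_t-F(v^*)\downarrow0$, and $\operatorname{dist}(0,\partial F(v^t))\le s_t$. Since $\delta_t$ is bounded above, there are $c,C>0$ such that
$$e_t-e_{t+1}\ge c\rho_ts_t,\qquad0\le W_t-F(v^t)\le Cs_t^2,$$
$$\rho_t\le Cs_t,\qquad\|u^{t+1}-u^t\|\le C(\rho_t+\rho_{t+1}).$$

Let the KL inequality hold within distance $\epsilon$ of $v^*$. Consider a large $t$ with $\|v^t-v^*\|<\epsilon$ and $e_t>0$. If $F(v^t)-F(v^*)\ge e_t/2$, then $\varphi'(e_t/2)s_t\ge1$, because $\varphi'$ is nonincreasing. Otherwise $Cs_t^2\ge e_t/2$. In both cases the increasing concave function
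$$\chi(e)=2\varphi(e/2)+2\sqrt{2Ce}$$
satisfies $\chi'(e_t)s_t\ge1$. Therefore
$$\chi(e_t)-\chi(e_{t+1})\ge\chi'(e_t)(e_t-e_{t+1})\ge c\rho_t.$$
If instead $e_t=0$, then $\rho_ts_t=0$, so $\rho_t=0$.

Thus the sum of $\rho_t$ over the indices with $\|v^t-v^*\|<\epsilon$ is finite. For large $t$, the bound $\|u^t-v^*\|<\epsilon/2$ implies that $t$ and $t+1$ are both such indices. Lemma 2.4 gives $u^t\to v^*$, and so $v^t\to v^*$. Hence $\sum_t\rho_t<\infty$, which gives finite length. ∎

## 4. Applications

We apply the results to the three models of [BZ]. In each of them $f$ is convex, so $l=0$. When $g$ is the indicator of a closed set $D$, the point $v^t$ is a projection of $(\alpha_tu^t-x^{t-1})/(\alpha_t-1)$ onto $D$.

### 4.1. Sparsity constrained regression

Let $D=\{u:\|u\|_0\le r,\ \|u\|_\infty\le M\}$ and $f(u)=\frac12\|Au-b\|^2$, so that $L=\lambda_{\max}(A^TA)$. Fix $\alpha>1$ and $\bar\gamma$ satisfying (1.4). By Corollary 3.8 and Theorems 3.12 and 3.13, the iterates converge to a stationary point for every step-size sequence in $(0,\bar\gamma]$ with $\sum\gamma_t=\infty$.

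For the robust loss $f(u)=\frac1q\|Au-b\|_q^q$ with rational $q\in(1,2)$, the gradient is Hölder continuous but in general not locally Lipschitz. This model is outside the hypotheses of [BZ, TP, ALT, AS]. Algorithm 2 converges to a stationary point, and it finds a point with $\operatorname{dist}(0,\partial F)\le\epsilon$ within $O(\epsilon^{-q/(q-1)})$ iterations.

### 4.2. Nonconvex feasibility

Let $f=\frac12d_C^2$ with $C$ nonempty, closed and convex, and let $D$ be nonempty and compact. Then $L=1$. For the value $\alpha=1.7$ used in [BZ], condition (1.3) allows a constant step up to about $0.083$. Corollary 3.8 allows any sequence in $(0,0.65]$ with divergent sum. All cluster points are stationary, and the sequence converges if $C$ and $D$ are semi-algebraic.

### 4.3. Low rank matrix completion

Let $f(X)=\frac12\|\mathcal P_\Omega(X-M)\|^2$, where $\mathcal P_\Omega$ keeps the observed entries. Let $g$ be the indicator of $\{\operatorname{rank}X\le r\}$ plus $\frac\kappa2\|X\|^2$ with $\kappa>0$. In (1.2), the weight $\kappa=(2-\alpha)/\gamma$ changes whenever the step changes. Algorithm 1 keeps it fixed. Here $L=1$, and $F$ is coercive and semi-algebraic. So the iterates converge to a stationary point for every schedule satisfying (3.8) and $\sum\delta_t=\infty$.

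## 5. Concluding remarks

We extended the convergence theorem for nonconvex PDR splitting to variable parameters and determined exactly which compact parameter sets permit arbitrary switching. Two parameter pairs that are each safe can fail when mixed. With backtracking, continuous differentiability of $f$ suffices, at the cost of evaluating $F$ and $\nabla f$ at each trial point.

Our necessity results concern families of schedules. A particular schedule that violates (3.8) may still converge on every problem, and we have not characterized such individual schedules.

## References

- [ABDT] F. Atenas, H. H. Bauschke, M. N. Dao and M. K. Tam, *Relocated fixed-point iterations with applications to variable stepsize resolvent splitting*, preprint, 2025.
- [ABS] H. Attouch, J. Bolte and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program. 137 (2013).
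- [AC] F. J. Aragón Artacho and R. Campoy, *A new projection method for finding the closest point in the intersection of convex sets*, Comput. Optim. Appl. 69 (2018).
- [ALT] J. H. Alcantara, C.-p. Lee and A. Takeda, *A four-operator splitting algorithm for nonconvex and nonsmooth optimization*, arXiv:2406.16025.
- [AS] F. Atenas and M. Solodov, *Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity*, arXiv:2611.35197.
- [BT] D. P. Bertsekas and J. N. Tsitsiklis, *Gradient convergence in gradient methods with errors*, SIAM J. Optim. 10 (2000).
- [BZ] F. Bian and X. Zhang, *A parameterized Douglas–Rachford splitting algorithm for nonconvex optimization*, arXiv:1910.05544.
- [DP] M. N. Dao and H. M. Phan, *Adaptive Douglas–Rachford splitting algorithm for the sum of two operators*, SIAM J. Optim. 29 (2019).
- [DPT] M. N. Dao, T. N. Pham and P. T. Tung, *Doubly relaxed forward-Douglas–Rachford splitting for the sum of two nonconvex and a DC function*, arXiv:2405.08485.
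- [HYW] B. S. He, H. Yang and S. L. Wang, *Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities*, J. Optim. Theory Appl. 106 (2000).
- [JKM] X. Jia, C. Kanzow and P. Mehlitz, *Convergence analysis of the proximal gradient method in the presence of the Kurdyka–Łojasiewicz property without global Lipschitz assumptions*, SIAM J. Optim. 33 (2023).
- [KM] C. Kanzow and P. Mehlitz, *Convergence properties of monotone and nonmonotone proximal gradient methods revisited*, J. Optim. Theory Appl. 195 (2022).
- [LM] P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal. 16 (1979).
- [LP] G. Li and T. K. Pong, *Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems*, Math. Program. 159 (2016).
- [LT] D. A. Lorenz and Q. Tran-Dinh, *Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence*, Comput. Optim. Appl. 74 (2019).
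- [N1] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
- [N2] Y. Nesterov, *Universal gradient methods for convex optimization problems*, Math. Program. 152 (2015).
- [RW] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
- [TP] A. Themelis and P. Patrinos, *Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results*, SIAM J. Optim. 30 (2020).
- [WW] D. Wang and X. Wang, *A parameterized Douglas–Rachford algorithm*, Comput. Optim. Appl. 73 (2019).
- [Y] G. Yuan, *ADMM for nonconvex optimization under minimal continuity assumption*, ICLR 2025.
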